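# Inertia correction and the avoidance of saddle points in primal–dual augmented Lagrangian algorithms

Claude

*Autonomous unpublished manuscript*

Newton-type solvers for equality constrained minimization shift the Hessian, by trial and error, until the primal–dual matrix has the inertia that it would have at a minimum. We study whether this keeps the iterates away from saddle points when the data are three times continuously differentiable. We first prove that full steps computed with the usual discontinuous trial rule leave a neighbourhood of a saddle point from almost every initial point. This holds if the constraint gradients are independent, or if the multiplier is noncritical and the dual regularization is proportional to the residual. We then give an augmented Lagrangian algorithm that has no negative curvature routine. For almost every value of one scaling parameter and almost every starting point, if it converges to a noncritical stationary pair, then the limit is a strict local minimizer and the convergence is quadratic. No constraint qualification is needed. Finally, we show that inertia correction can fail when the penalty parameter is constant and the inner iterations use a relative stopping test. For an open set of problems, a nondegenerate saddle point then attracts an open set of starting points.

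**Keywords:** equality constrained minimization; primal–dual algorithm; augmented Lagrangian method; inertia correction; saddle point; quadratic convergence

**AMS Subject Classification:** 90C26; 90C30; 65K05

## 1. Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. Let $g$ be the gradient of $f$, let $A$ be the transposed Jacobian of $c$, and let $H$ be the Hessian in $x$ of the Lagrangian $\mathcal L(x,y)=f(x)+y^\top c(x)$. With $w=(x,y)$, the first-order conditions read $F(w):=(g+Ay,\,c)=0$. The augmented Lagrangian is

$$\mathcal L_\sigma(x,\lambda)=\mathcal L(x,\lambda)+\frac1{2\sigma}\|c(x)\|^2 .$$

Its stationary points correspond to the zeros of $\Phi(w,\lambda,\sigma):=(g+Ay,\ c+\sigma(\lambda-y))$. A primal–dual method computes its steps from

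$$\begin{pmatrix}H+\delta I&A\\A^\top&-\sigma I\end{pmatrix}\begin{pmatrix}d_x\\d_y\end{pmatrix}=-\Phi(w,\lambda,\sigma). \tag{2}$$

The shift $\delta\ge0$ is increased until the matrix has $n$ positive and $m$ negative eigenvalues. Such corrections are standard in nonlinear programming codes [17,18].

Armand and Omheni [2] correct the inertia even at their outer iterations, where no descent direction is required. Their purpose is to prevent convergence to stationary points that are not minima. Their analysis does not address this purpose: the global theorem gives first-order points, and the quadratic convergence theorem assumes that the limit satisfies the second-order sufficient conditions. We ask whether inertia correction can turn this assumption into a conclusion.

Second-order guarantees in constrained optimization are usually obtained from directions of negative curvature or from nonconvex subproblems [5,6,7]. Another approach uses the stable manifold theorem to show that almost every starting point avoids the saddle points [12]. It has been applied to a primal–dual gradient method with linear constraints [9], to a modified Armijo line search [13] and to an unconstrained Newton method with reflected eigenvalues [16]; see also [15]. The closest work known to us is that of Chinchilla, Yang and Hespanha [4], who design Hessian modifications that make the undesired stationary points unstable. Instability does not by itself prevent a point from attracting a set of positive measure.

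The correction used in practice falls outside these analyses. The shift is a discontinuous function of the iterate, it depends on earlier shifts, and it need not converge. The corrected matrix can also be arbitrarily close to singular. Our results are the following.

- **Local escape (Theorem 3.3).** Near a saddle point, the points from which the full steps never leave form a null set. We assume either independent constraint gradients, or a noncritical multiplier and a value of $\sigma$ proportional to $\|F\|$. In the first case the saddle point need not be isolated, and the measure of the points that remain decreases geometrically with the number of steps.

- **Convergence to a minimizer (Theorem 4.3).** We describe a variant of the algorithm of [2], which depends on a scaling parameter $\theta$. For almost every $\theta$ and almost every starting point, a noncritical limit is a strict local minimizer and is approached q-quadratically. No constraint qualification is used. For generic problems, convergence itself follows if the primal iterates are bounded and their limit points have independent constraint gradients (Corollary 4.4).

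- **A robust counterexample (Theorem 5.1).** The framework of [2] also allows a constant penalty parameter and a relative stopping tolerance. With these choices and a suitable constant shift, a nondegenerate saddle point of a problem in three variables attracts an open set, although every matrix has the correct inertia. The failure persists under small perturbations of the problem.

The first result rests on the following observation. The inertia test can separate two nearby sequences only when one of them is given an almost singular matrix, and that branch then expands very strongly. We weigh the number of branches against their expansion, as is done in the growth lemmas for dispersing billiards [3].

The algorithm is described in Section 2. Section 3 analyses full steps near a saddle point, and Section 4 gives the global and asymptotic results. Section 5 contains the counterexample.

### 1.1 Notation

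Norms are Euclidean, and $\mathcal B(w,r)$ is an open ball. Measure means Lebesgue measure. The symbols $\mathrm O$, $\mathrm o$, $\Omega$ and $\Theta$ have their usual meaning. We write $F_k=F(w_k)$, $A^*=A(x^*)$, and so on.

The matrix of (2) has the *correct inertia* if its inertia is $(n,m,0)$. For $\sigma>0$, a Schur complement shows that this is equivalent to $H+\delta I+AA^\top/\sigma\succ0$. For $\sigma=0$ and $A$ of full column rank, it is equivalent to the positive definiteness of $H+\delta I$ on $\ker A^\top$ [8].

A *stationary pair* is a zero $w^*$ of $F$. It defines the orthogonal decompositions $\mathbb R^n=T\oplus N$ and $\mathbb R^m=Y\oplus Z$, where

$$T=\ker A^{*\top},\qquad Z=\ker A^* .$$

The components of a vector $v=(v_x,v_y)$ in these spaces are $v_T,v_N,v_Y,v_Z$. The reduced Hessian $R$ is the symmetric operator induced by $H^*$ on $T$.

We call $w^*$ a *saddle pair* if $R$ has a negative eigenvalue. Following [10], we call it *noncritical* if $R$ is nonsingular. If $R\succ0$, which includes the case $T=\{0\}$, then $x^*$ is a strict local minimizer of (1), whatever the rank of $A^*$ [14, Theorem 12.6].

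## 2. Algorithm

Let $\theta\ge0$ and $\sigma(w)=\theta\|F(w)\|$. We denote by $J(w,\delta)$ the matrix of (2) with $\sigma=\sigma(w)$. The correction uses constants $\kappa>1$, $\kappa_-\in(0,1)$ and $\delta_{\min}\ge0$. A number $\bar\delta>0$, called the memory, is carried from one call to the next.

**Algorithm 1** (inertia correction at $w$)

1. If $J(w,\sigma(w))$ has the correct inertia, return $\delta=\sigma(w)$.
2. Otherwise, return the first term $\delta$ of $\bar\delta,\kappa\bar\delta,\kappa^2\bar\delta,\dots$ for which $J(w,\delta)$ has the correct inertia, and replace $\bar\delta$ by $\max\{\delta_{\min},\kappa_-\delta\}$.

For $\theta=0$, $\kappa=8$ and $\kappa_-=1/3$, this is essentially the rule of IPOPT [18] for a Jacobian of full rank. The *full step* at $w$ is

$$d=-J(w,\delta)^{-1}F(w), \tag{3}$$

which solves (2) with $\lambda=y$. By convention, a sequence that reaches a stationary pair stays there.

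### 2.1 Outer iteration

The complete algorithm uses $\theta>0$. The initial memory and $\delta_{\min}$ are fixed multiples of $\theta$. We choose in advance positive tolerances such that

$$\varepsilon_k\to0,\qquad \varepsilon_{k+1}/\varepsilon_k\to1, \tag{4}$$

for instance $\varepsilon_k=1/(k+1)$.

**Algorithm 2** ($k$th outer iteration)

1. If $F_k=0$, stop. Otherwise compute $\delta_k$ by Algorithm 1 and $d_k$ by (3).
2. If $\|d_k\|\le\varepsilon_k$ and $\|F(w_k+d_k)\|\le\varepsilon_k$, set $w_{k+1}=w_k+d_k$ and end the iteration.
3. Let $\lambda_k$ be the first of $y_k,y_k/2,y_k/4,\dots$ with norm at most $\varepsilon_k^{-1/2}$. Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ such that $\alpha_k\|d_k\|\le\varepsilon_k$. Set $x_k'=x_k+\alpha_kd_{k,x}$.
4. Apply Algorithm 3 to $\psi=\mathcal L_{\varepsilon_k}(\cdot,\lambda_k)$, starting from whichever of $x_k$ and $x_k'$ gives the lower value. Let $x_{k+1}$ be the result, and set $y_{k+1}=\lambda_k+c(x_{k+1})/\varepsilon_k$.

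The step $d_k$ is *accepted* if the test of Step 2 holds, and *rejected* otherwise. The structure, a regularized Newton step judged by its residual and backed by inner iterations, comes from [2]. A related hybrid is studied in [11], and the multiplier safeguard is in the spirit of [1].

The first trial shift is $\sigma(w)$ rather than zero for the following reason. A smooth function with a saddle point at the origin can coincide with $\frac12\|x\|^2$ on a nearby ball. The unshifted Newton step sends this whole ball to the saddle point.

### 2.2 Inner iteration

Let $\omega\in(0,1)$ be a constant.

**Algorithm 3** (inner iterations). Repeat the following steps while $\|\nabla\psi(x)\|>\varepsilon_k^2$.

1. Let $t$ be the first of $\theta\varepsilon_k,\ \kappa\theta\varepsilon_k,\ \kappa^2\theta\varepsilon_k,\dots$ such that $\nabla^2\psi(x)+tI\succ0$.
2. Set $d_x=-(\nabla^2\psi(x)+2tI)^{-1}\nabla\psi(x)$.
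3. Replace $x$ by $x+\alpha d_x$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that $\psi(x+\alpha d_x)\le\psi(x)+\omega\alpha\nabla\psi(x)^\top d_x$.

Steps 1 and 2 can be carried out with the matrix of (2), by taking $\sigma=\varepsilon_k$ and $y=\lambda_k+c/\varepsilon_k$.

**Lemma 2.1.** *If the iterates of Algorithm 3 are bounded, then it terminates.*

*Proof.* The matrices of Step 2 are bounded and their eigenvalues are at least $\theta\varepsilon_k$. All trial points therefore lie in a ball, on which $\nabla\psi$ is Lipschitz continuous. Hence the step lengths are bounded away from zero, and each iteration reduces $\psi$ by at least a fixed multiple of $\varepsilon_k^4$. Since $\psi$ is bounded below on this ball, the number of iterations is finite. ∎

## 3. Full steps near a saddle point

In this section, $w^*$ is a stationary pair that satisfies one of the following assumptions.

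- **A1** The matrix $A^*$ has full column rank.
- **A2** The pair $w^*$ is noncritical and $\theta>0$.

The error at $w$ is $e=(x-x^*,\,(y-y^*)_Y)$. Note that $F(w-e)=0$.

We shall often meet a relation of the form

$$F'(w^*)v^++\big(\delta(v_x^+-v_x),\,0\big)=h .$$

Taking its second block, and then projecting its first block on $T$ and on $N$, we obtain

$$v_N^+=\mathrm O(\|h\|),\qquad (R+\delta I)v_T^+=\delta v_T+\mathrm O(\|h\|),\qquad v_Y^+=\mathrm O(\|v_x\|+\|v_x^+\|+\|h\|). \tag{5}$$

These estimates are uniform for bounded $\delta$.

Parts (i) and (iii) of the next lemma adapt standard estimates for stabilized SQP methods [10,19].

**Lemma 3.1.** *The following properties hold for $w$ near $w^*$, with $F(w)\ne0$ in (ii) and (iii).*

*(i) Under A2, $\|F(w)\|=\Theta(\|e\|)$.*

*(ii) Assume A1 or A2. If $R\succ0$, then $J(w,\delta)$ has the correct inertia for all $\delta\ge0$. If the smallest eigenvalue of $R$ is $-\mu<0$ and $\eta\in(0,\mu)$ is fixed, then the inertia is correct for $\delta\ge\mu+\eta$ and incorrect for $\delta\le\mu-\eta$.*

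*(iii) Assume A2. Let $J(w,\delta)d=-F(w)$, and let $e^+$ be the error at $w+d$. Then $\|d\|=\mathrm O(\|e\|+\|e^+\|)$ and*

$$F'(w^*)e^++\big(\delta(e_x^+-e_x),\,0\big)=\mathrm O\big(\|e\|^2+\|w-w^*\|\,\|e^+\|\big). \tag{6}$$

*Proof.* We have $F(w)=F(w)-F(w-e)=F'(w^*)e+\mathrm o(\|e\|)$. Since $R$ is nonsingular, $F'(w^*)$ is injective on $\mathbb R^n\times Y$. This proves (i).

For (ii), suppose that $R+\delta_0I\succ0$. Then $H^*+\delta_0I+tA^*A^{*\top}\succ0$ for some $t>0$. This persists near $w^*$, where $\sigma(w)\le1/t$. The inertia is therefore correct for all $\delta\ge\delta_0$, and we can take $\delta_0=0$ or $\delta_0=\mu+\eta$ according to the case.

Now let $\delta\le\mu-\eta$, and let $u$ be a unit eigenvector of $R$ for $-\mu$. Under A1, the projection of $u$ on $\ker A(x)^\top$ tends to $u$ as $w\to w^*$, so $H+\delta I$ is not positive definite on this kernel. Under A2, part (i) gives $\|A(x)^\top u\|^2/\sigma=\mathrm O(\|e\|)$, so $u^\top(H+\delta I+AA^\top/\sigma)u<0$. In both cases the inertia is incorrect.

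For (iii), use $e+d=e^++(0,d_Z)$ and $\sigma=\Theta(\|e\|)$ to write

$$J(w,\delta)\big(e^++(0,d_Z)\big)=J(w,\delta)e-F(w)=(\delta e_x,0)+\mathrm O(\|e\|^2).$$

Project the second block on $Z$ and divide by $\sigma$. Since $A-A^*=\mathrm O(\|e\|)$, we get $d_Z=\mathrm O(\|e\|+\|e^+\|)$, which gives the bound on $d$. Finally, $J(w,\delta)(0,d_Z)=\mathrm O(\|e\|\|d_Z\|)$, and (6) follows. ∎

Suppose from now on that the smallest eigenvalue of $R$ is $-\mu<0$. Let $U$ be its eigenspace and let $S$ be the orthogonal complement of $U$ in $T$. Choose $\mu'\in[0,\mu)$ such that $R\succeq-\mu'I$ on $S$.

The following technical lemma provides an invariant cone. It requires no bound on the inverse of the corrected matrix. Its proof is in the appendix.

**Lemma 3.2.** *Let $\delta^\sharp>\mu$, $q<1$ and $0<\eta\le(\mu-\mu')/4$ be such that*

$$p(\delta):=\frac{|\delta-\mu|+\eta}{\delta}\le q\quad\text{for all }\delta\in D:=[\mu-\eta,\delta^\sharp].$$

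*For every $C\ge0$ there are $K_Y,K_Z,\rho>0$ such that the cone*

$$\mathcal C=\big\{v:\ \max\{\|v_S\|,\ \|v_N\|,\ \|v_Y\|/K_Y,\ \|v_Z\|/K_Z\}\le\|v_U\|\big\}$$

*has the following property. If $v\in\mathcal C$, $\delta\in D$ and*

$$\big\|F'(w^*)v^++\big(\delta(v_x^+-v_x),0\big)\big\|\le\rho(\|v\|+\|v^+\|), \tag{7}$$

$$\|v_Z^+\|\le\|v_Z\|+C(\|v_x\|+\|v_Y\|+\|v_x^+\|)+\rho\|v\|, \tag{8}$$

*then $v^+\in\mathcal C$ and $\|v_U\|\le p(\delta)\|v_U^+\|$.*

We can now state the local result. It concerns the iteration $w_{k+1}=w_k+d_k$ defined by Algorithm 1 and (3).

**Theorem 3.3.** *Let $w^*$ be a saddle pair that satisfies A1 or A2. Let $\delta^\sharp>\max\{\delta_{\min},\kappa\mu\}$ and $1-\mu/\delta^\sharp<q<1$. For $r>0$ small enough, the following holds for every initial memory in $(0,\delta^\sharp]$.*

*Let $E_j$ be the set of starting points for which $w_0,\dots,w_j$ lie in $\mathcal B(w^*,r)$. Then $E_\infty=\bigcap_jE_j$ has measure zero. Under A1, the measure of $E_j$ is at most $(2r)^{n+m}q^j$.*

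*Proof.* Choose $\eta\in(0,(\mu-\mu')/4]$ so small that

$$\kappa(\mu-\eta)>\mu+\eta,\qquad \kappa(\mu+\eta)\le\delta^\sharp,\qquad \max_{D}p+\frac{2\eta}{\mu-\eta}\le q .$$

We shall reduce $r$ finitely many times. The constants hidden in $\mathrm O(\cdot)$ do not depend on $r$. The proof has four parts.

*Part 1: the possible shifts.* By Lemma 3.1(ii), Step 1 of Algorithm 1 fails throughout the ball. For a memory $\bar\delta\le\delta^\sharp$, Step 2 has at most two possible outcomes:

- the first trial value that is at least $\mu+\eta$;
- a trial value in $(\mu-\eta,\mu+\eta)$, of which there is at most one.

Both lie in $D$, and the new memory is again at most $\delta^\sharp$. To a sequence that rests at a stationary pair we assign the first outcome and the step zero.

The second outcome satisfies $p(\delta)\le2\eta/(\mu-\eta)$, so the sum of $p$ over the possible outcomes is at most $q$. The memory is determined by the preceding shifts. By induction,

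$$\sum_{(\delta_0,\dots,\delta_{j-1})}\ \prod_{k<j}p(\delta_k)\le q^j, \tag{9}$$

where the sum runs over the sequences of shifts that can occur in the ball.

*Part 2: under A2, a sequence that starts in $E_\infty$ satisfies $\|d_k\|=\mathrm O(\sigma(w_k))$.* Take $\mathcal C$ and $\rho$ from Lemma 3.2 with $C=0$. By (6), the vectors $v=e_k$ and $v^+=e_{k+1}$ satisfy (7) for small $r$. They satisfy (8) because their components in $Z$ vanish. If some $e_k$ were a nonzero element of $\mathcal C$, the errors would grow geometrically and the sequence would leave the ball. So this never happens.

Set $\gamma=\rho/(2\delta^\sharp)$, and suppose that $\|e_k\|<\gamma\|e_{k+1}\|$. For small $r$, (6) shows that (7) holds with $v=0$ and $v^+=e_{k+1}$. Then $e_{k+1}$ is a nonzero element of $\mathcal C$, which we have just excluded. Hence $\|e_{k+1}\|\le\|e_k\|/\gamma$, and the claim follows from Lemma 3.1(i) and (iii).

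*Part 3: comparison of two steps with the same shift.* Let $d$ and $d'$ be the steps at $w$ and $w'$, computed with the same $\delta$. Assume that $w$, $w'$, $w+d$ and $w'+d'$ lie in the ball. If A1 fails, assume also that both steps belong to sequences that start in $E_\infty$.

Put $v=w-w'$ and $v^+=v+d-d'$. By symmetry, we may suppose that $\sigma:=\sigma(w)\ge\sigma':=\sigma(w')$. Subtracting the two linear systems gives

$$J(w,\delta)v^+=(\delta v_x,-\sigma v_y)+h, \tag{10}$$

where

$$h=F'(w)v-F(w)+F(w')-\big(F'(w)-F'(w')\big)d'+\big(0,(\sigma-\sigma')d_y'\big).$$

Since $h=\mathrm O(r\|v\|)$, inequality (7) holds with $\rho$ replaced by $\mathrm O(r)$.

Inequality (8) is trivial under A1, since $Z=\{0\}$. Under A2 it is trivial when $\sigma=0$, since then $v^+=v$. In the remaining case, Lemma 3.1(i) and Part 2 show that $v_x$, $d'$ and $A(x)-A^*$ are all $\mathrm O(\sigma)$. Moreover,

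$$|\sigma-\sigma'|\le\theta\|F(w)-F(w')\|=\mathrm O(\|v_x\|+\|v_Y\|+r\|v\|).$$

The second block of $h$ is therefore

$$\mathrm O\big(\|v_x\|^2+(\|v_x\|+|\sigma-\sigma'|)\|d'\|\big)=\sigma\,\mathrm O(\|v_x\|+\|v_Y\|+r\|v\|).$$

Project the second block of (10) on $Z$ and divide by $\sigma$. This gives (8), with a constant $C$ independent of $r$ and with $\rho$ replaced by $\mathrm O(r)$. We now take the cone of Lemma 3.2 for this $C$, and reduce $r$ so that the lemma applies.

*Part 4: the measure estimate.* Fix a line in $\mathbb R^{n+m}$ with direction in $U\times\{0\}$. Take two points of this line that have the same first $j$ shifts and that belong to $E_j$, or to $E_\infty$ if A1 fails. Their difference lies in $\mathcal C$. By Part 3 and Lemma 3.2, their distance is at most $2r\prod_{k<j}p(\delta_k)$.

By (9), the intersection of the line with $E_j$, or with $E_\infty$, has length at most $2rq^j$. These are Borel sets, and Fubini's theorem gives both conclusions. ∎

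When $\delta_{\min}\le\kappa\mu$, any $q>1-1/\kappa$ can be obtained in the theorem. For $\kappa=8$ this threshold is $7/8$, however weak the negative curvature. The radius $r$ does depend on the problem.

## 4. Global convergence and asymptotic behaviour

We return to Algorithm 2. The first lemma shows that the inner iterations eventually play no part in a sequence that converges to a noncritical pair, even when this pair is a saddle pair.

**Lemma 4.1.** *Suppose that Algorithm 2 generates an infinite sequence that converges to a noncritical stationary pair $w^*$. Then only finitely many steps are rejected. If $R\succ0$, then $\delta_k=\sigma(w_k)$ for large $k$ and $\|w_{k+1}-w^*\|=\mathrm O(\|w_k-w^*\|^2)$.*

*Proof.* For large $k$ we have $\lambda_k=y_k$. After an accepted step, $\|F_{k+1}\|\le\varepsilon_k$. After a rejected step, the first block of $F_{k+1}$ has norm at most $\varepsilon_k^2$, and $c_{k+1}=\varepsilon_k(y_{k+1}-y_k)$. Lemma 3.1(i) and (4) give

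$$e_k=\mathrm O(\varepsilon_k),\qquad\text{and}\qquad e_{k+1}=\mathrm o(\varepsilon_k)\ \text{ if }d_k\text{ is rejected}. \tag{11}$$

Let $e_k^+$ be the error at $w_k+d_k$. We distinguish two cases.

*Case 1: $R\succ0$.* By Lemma 3.1(ii), $\delta_k=\sigma(w_k)=\mathrm O(\|e_k\|)$ for large $k$. Since $F'(w^*)$ is injective on $\mathbb R^n\times Y$, Lemma 3.1(iii) gives $e_k^+=\mathrm O(\|e_k\|^2)$ and $d_k=\mathrm O(\|e_k\|)$.

With (11), it follows that $e_{k+1}=\mathrm o(\varepsilon_{k+1})$ whether or not $d_k$ is accepted. All late steps are therefore accepted. Summing them shows that $\|w_k-w^*\|=\Theta(\|e_k\|)$, which proves the quadratic rate.

*Case 2: $w^*$ is a saddle pair.* By Lemma 3.1(ii) and the update of the memory, the shifts $\delta_k$ are bounded above and eventually bounded away from zero. By (6), the estimates (5) hold for $v=e_k$ and $v^+=e_k^+$, with $h=\mathrm o(\|e_k\|+\|e_k^+\|)$. We first establish three facts.

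(a) *Both $c(x_k)$ and, at a rejected step, $c(x_k')$ are $\mathrm O(\varepsilon_k^2)$.* If $0<\alpha\le1$ and $\alpha\|d_k\|\le\varepsilon_k$, the second block of the linear system gives

$$c(x_k+\alpha d_{k,x})=(1-\alpha)c_k+\alpha\sigma(w_k)d_{k,y}+\mathrm O(\varepsilon_k^2)=(1-\alpha)c_k+\mathrm O(\varepsilon_k^2).$$

Thus $c_{k+1}=\mathrm O(\varepsilon_k^2)$ after an accepted step. After a rejected step, the component of $c_{k+1}$ in $Y$ is $\varepsilon_k(e_{k+1}-e_k)_Y$, and its component in $Z$ is $\mathrm O(\|x_{k+1}-x^*\|^2)$. Both are $\mathrm O(\varepsilon_k^2)$. The displayed formula then applies to $x_k'$, which proves (a). In particular, the components of $x_k-x^*$ and $x_k'-x^*$ in $N$ are $\mathrm O(\varepsilon_k^2)$.

(b) *Let $T_+$ be the sum of the positive eigenspaces of $R$. The components of $x_k-x^*$ and $x_k'-x^*$ in $T_+$ are $\mathrm o(\varepsilon_k)$.* Let $s_k$ and $s_k^+$ be the norms of the components of $e_k$ and $e_k^+$ in $T_+$. By (5), there is $a<1$ such that

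$$s_k^+\le as_k+\mathrm o(\|e_k\|+\|e_k^+\|).$$

Together with (11), this gives $s_{k+1}\le as_k+\mathrm o(\varepsilon_k)$ for both kinds of step. By (4), the limit superior of the bounded sequence $s_k/\varepsilon_k$ is zero. The assertion on $x_k'$ follows from $x_k'-x^*=(1-\alpha_k)e_{k,x}+\alpha_ke^+_{k,x}$ and $\alpha_ke_k^+=\mathrm O(\varepsilon_k)$.

(c) *We have $\|e_k\|=\mathrm O(\|x_k-x^*\|)+\mathrm o(\varepsilon_k)$.* If $d_{k-1}$ was rejected, this follows from (11). Otherwise, (a) and the second estimate of (5) give $e_{k-1,x}=\mathrm O(\|e_{k,x}\|)+\mathrm o(\varepsilon_k)$. The third estimate of (5) then gives the same bound for $e_{k,Y}$.

Suppose now that infinitely many steps are rejected, and restrict $k$ to these iterations. We claim that

$$\max\{\|x_k-x^*\|,\ \|x_k'-x^*\|\}=\Omega(\varepsilon_k). \tag{12}$$

If not, both distances are $\mathrm o(\varepsilon_k)$ along a subsequence. There $\alpha_kd_{k,x}=\mathrm o(\varepsilon_k)$, and $e_k=\mathrm o(\varepsilon_k)$ by (c). The third estimate of (5) and Lemma 3.1(iii) give $d_k=\mathrm O(\|e_k\|+\|d_{k,x}\|)$, so $\alpha_kd_k=\mathrm o(\varepsilon_k)$. The choice of $\alpha_k$ then forces $\alpha_k=1$, and the test of Step 2 holds. This contradiction proves (12).

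If $x-x^*=\mathrm O(\varepsilon_k)$ and $c(x)=\mathrm O(\varepsilon_k^2)$, then

$$\mathcal L_{\varepsilon_k}(x,y_k)=\mathcal L(x,y^*)+\mathrm o(\varepsilon_k^2)=f^*+\tfrac12(x-x^*)^\top H^*(x-x^*)+\mathrm o(\varepsilon_k^2).$$

By (a) and (b), the vectors $x_k-x^*$ and $x_k'-x^*$ lie within $\mathrm o(\varepsilon_k)$ of the sum of the negative eigenspaces of $R$. By (12), the inner iterations therefore start at a value $f^*-\Omega(\varepsilon_k^2)$. By (11) and (a), they end at a value $f^*+\mathrm o(\varepsilon_k^2)$. This is impossible, because they do not increase $\psi$. ∎

The next lemma carries null sets back to the starting point. The use of a generic parameter for this purpose appears in [13,16].

**Lemma 4.2.** *For almost every $\theta>0$, the following holds. If $E\subset\mathbb R^{n+m}$ has measure zero, then so does the set of starting points for which some outer iterate lies in $E$.*

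*Proof.* Each outer iterate is obtained from $w_0$ by composing finitely many maps of the forms

$$w\mapsto w+d(w),\qquad w\mapsto(x+\alpha d_x(w),\,2^{-i}y),$$

$$(x,\lambda)\mapsto\big(x-\alpha(\nabla^2_{xx}\mathcal L_{\varepsilon_k}+\theta tI)^{-1}\nabla_x\mathcal L_{\varepsilon_k},\ \lambda\big),\qquad (x,\lambda)\mapsto(x,\ \lambda+c(x)/\varepsilon_k).$$

Here $d(w)$ is given by (3) with $\delta=\theta\|F(w)\|$ or $\delta=\theta t$. The parameters $\alpha\ge0$, $t>0$, $i$ and $k$ range over countable sets that do not depend on $\theta$. Each map is $C^1$ on the open set where its matrix is nonsingular and, for the first two forms, where $F\ne0$. The last map is a diffeomorphism.

Fix one of the other maps and a point. Its matrix has the form $M_0+\theta M_1$, where $M_0$ and $M_1$ are $C^1$ functions of the point and $M_1$ is nonsingular. The derivative of the step is therefore rational in $\theta$ and tends to zero as $\theta\to\infty$. So the Jacobian determinant of the map is a rational function of $\theta$ with a nonzero limit, and it vanishes for only finitely many $\theta$.

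By Fubini's theorem, for almost every $\theta$, each of these countably many maps has a nonsingular Jacobian almost everywhere on its domain. By the inverse function theorem, the preimage of a null set under such a map is null. The same is true of their finite compositions, of which there are countably many. ∎

**Theorem 4.3.** *Let $f$ and $c$ be of class $C^3$. For almost every $\theta>0$ and almost every $w_0\in\mathbb R^{n+m}$, the following holds. If Algorithm 2 converges to, or stops at, a noncritical stationary pair $w^*$, then $R\succ0$ and $x^*$ is a strict local minimizer of (1). If the sequence is infinite, then it eventually needs no inner iterations and converges q-quadratically.*

*Proof.* Fix $\theta$ as in Lemma 4.2. To each noncritical saddle pair, associate a number $\delta^\sharp$ and an open ball as in Theorem 3.3. Take the ball small enough for Lemma 3.1(i) and Part 1 of the proof of that theorem to apply. Countably many of these balls cover all noncritical saddle pairs.

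The memory can take only countably many values. Let $E$ be the union of the sets $E_\infty$, over these balls and over the possible memories not exceeding the corresponding $\delta^\sharp$. Then $E$ is null. It contains every stationary pair that lies in one of the balls, so a run that stops at a noncritical saddle pair meets $E$.

Suppose that an infinite run converges to a noncritical saddle pair. By Lemma 4.1, its tail consists of full steps and lies in one of the balls. As long as the memory exceeds $\delta^\sharp$ in this ball, Algorithm 1 returns it and replaces it by $\max\{\delta_{\min},\kappa_-\bar\delta\}$. The memory is therefore eventually at most $\delta^\sharp$, and the run meets $E$.

By Lemma 4.2, almost every run misses $E$. For such a run, a noncritical limit satisfies $R\succ0$. Lemma 4.1 gives the remaining assertions. ∎

For generic problems, convergence need not be assumed. Consider the following condition.

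- **G** The stationary pairs at which $A$ has full column rank are noncritical and have distinct objective values.

Condition G holds for the objective $f(x)+b^\top x$ for almost every $b\in\mathbb R^n$. Noncriticality follows from Sard's theorem, applied to $w\mapsto-(g+Ay)$ on the $n$-dimensional manifold where $c=0$ and $A$ has full column rank. Along a branch of such pairs, the gradient of the objective value with respect to $b$ is $x$. Two different branches therefore have equal values only on a null set.

**Corollary 4.4.** *Assume G. For almost every $\theta>0$ and almost every $w_0$, if the primal iterates, including the inner ones, are bounded, then one of the following occurs.*

*(i) The sequence $\{x_k\}$ has a limit point at which $A$ does not have full column rank.*

*(ii) The sequence $\{w_k\}$ converges, finitely or q-quadratically, to a stationary pair at which $R\succ0$.*

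*Proof.* By Lemma 2.1, all outer iterations are well defined. Finite termination is covered by Theorem 4.3. Suppose that the run is infinite and that (i) fails.

Since $g_k+A_ky_k\to0$, the sequence $\{y_k\}$ is bounded. Steps 2 and 4 then give $c_k=\mathrm O(\varepsilon_k)$, so $F_k\to0$. By G, the matrix $F'$ is nonsingular at every limit point, and hence there are finitely many limit points.

We have $f_{k+1}\le f_k+\mathrm O(\varepsilon_k)$. For an accepted step this follows from $\|d_k\|\le\varepsilon_k$, and for a rejected step from $\psi(x_{k+1})\le\psi(x_k)$. The objective value at the limit point nearest to $w_k$ is therefore eventually nonincreasing, and so eventually constant. These values are distinct, so $\{w_k\}$ converges and Theorem 4.3 applies. ∎

## 5. A counterexample with a constant penalty parameter

We now consider the second strategy of [2], in which $\sigma>0$ is kept constant. Fix $\tau\in(0,1)$ and a shift $\delta>0$. At outer iteration $k$, set $\lambda=y_k$ and take the unit step (2) from $w_k$. Then take further steps (2), with the same $\lambda$, until

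$$\|\Phi(w,\lambda,\sigma)\|\le\tau\|F(w_k)\|. \tag{13}$$

The resulting point is $w_{k+1}$. The further steps use Armijo backtracking, with a constant $\omega<1/2$, on the merit function

$$\varphi(w)=\mathcal L_\sigma(x,\lambda)+\frac\nu{2\sigma}\|c+\sigma(\lambda-y)\|^2,\qquad\nu>0 .$$

**Theorem 5.1.** *Let $\sigma>0$ and $0<\tau<9/10$. For every sufficiently small $\delta>0$, there is a quadratic program with $n=3$ and $m=1$ that has the following properties.*

*(i) Its only stationary pair is a noncritical saddle pair that satisfies A1.*

*(ii) From a nonempty open set of starting points, the above method converges to this pair, and all its matrices have the correct inertia.*

*Property (ii) also holds at any stationary pair of a $C^3$ problem at which $H^*$ and $A^*$ are close enough to those of this program.*

*Proof.* Put $\beta=\delta/\sigma$ and $\zeta^*=3.855$. Define $\gamma>0$ by

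$$\tau^2\big(1+\gamma^2(1+2\beta\zeta^*)\big)=0.81\,(1-2\beta\gamma^2). \tag{14}$$

As $\beta\to0$, the number $\gamma^2$ tends to $0.81/\tau^2-1>0$. Let $\ell=(1,\gamma)^\top$, and write $x=(\xi,x_3)$ with $\xi\in\mathbb R^2$. For a large $K$, define

$$f(x)=\tfrac12\xi^\top R\xi+K\beta x_3\,\ell^\top\xi,\qquad c(x)=Kx_3,\qquad R=\delta\big(\operatorname{diag}(-\tfrac16,\tfrac19)+\beta\ell\ell^\top\big).$$

For small $\beta$, the reduced Hessian $R$ is nonsingular and indefinite, which gives (i). The Schur complement of the last diagonal entry of $H+\delta I+AA^\top/\sigma$ is at least $\delta\operatorname{diag}(5/6,10/9)$, so the inertia is correct. We prove the rest of (ii) in three parts, assuming at first that all step lengths equal one.

*Part 1: the limit $K\to\infty$.* Write $\Phi=(z,z_3,z_4)$ with $z\in\mathbb R^2$. After a unit step, the residual is $(-\delta d_x,0)$. The system (2) reads

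$$(R+\delta I)d_\xi+\beta\ell\,(Kd_3)=-z,\qquad \beta\ell^\top d_\xi+\frac{\delta}{K^2}(Kd_3)+d_y=-\frac{z_3}K,\qquad Kd_3-\sigma d_y=-z_4 .$$

As $K\to\infty$, the linear map that gives the new residual and the new constraint value therefore tends to

$$z^+=G(z-\beta z_4\ell),\qquad z_3^+=z_4^+=0,\qquad c^+=c-z_4+\ell^\top z^+, \tag{15}$$

where $G=\operatorname{diag}(6/5,9/10)$. We have $z_4=c$ at the first step of an outer iteration, and $z_4=0$ at a further step.

*Part 2: a trapping interval for (15).* Suppose that an outer iteration begins with

$$F=(z,\,0,\,\ell^\top z),\qquad z=(\beta\gamma\zeta,\,1),\qquad \zeta\in I:=[3.79,\ 3.97]. \tag{16}$$

Its first step gives

$$z^+=\big(\tfrac65\beta\gamma(\zeta-1),\ \tfrac9{10}(1-\beta\gamma^2)\big)+\mathrm O(\beta^2).$$

Since $\|F\|^2=1+\gamma^2(1+2\beta\zeta)+\mathrm O(\beta^2)$, equation (14) yields

$$\tau^2\|F\|^2-\|z^+\|^2=2\beta\tau^2\gamma^2(\zeta-\zeta^*)+\mathrm O(\beta^2).$$

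For small $\beta$, test (13) thus holds strictly if $\zeta\ge3.86$ and fails strictly if $\zeta\le3.85$.

If the test holds, the new value of $F$ is $0.9+\mathrm O(\beta)$ times a vector of the form (16), with parameter

$$\tfrac43(\zeta-1)+\mathrm O(\beta).$$

The map $\zeta\mapsto\frac43(\zeta-1)$ sends $[3.85,3.97]$ onto $[3.80,3.96]$.

If the test fails, one further step is taken. It multiplies the residual norm by $0.9+\mathrm O(\beta)$, so (13) then holds strictly. After division by the second component of $Gz^+$, the new value of $F$ has

$$z_1=\beta\gamma\big(\tfrac{16}9(\zeta-1)+\mathrm O(\beta)\big),\qquad z_2=1,\qquad c=\tfrac{19}9\gamma+\mathrm O(\beta).$$

The first step of the next outer iteration satisfies (13) strictly. Indeed, its residual norm is $0.9+\mathrm O(\beta)=\tau(1+\gamma^2)^{1/2}+\mathrm O(\beta)$, while the tolerance is $\tau(1+(19\gamma/9)^2)^{1/2}+\mathrm O(\beta)$. After these two outer iterations, $F$ is $0.9^3+\mathrm O(\beta)$ times a vector of the form (16), with parameter

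$$\tfrac43\big(\tfrac{16}9(\zeta-1)-\tfrac{19}9\big)+\mathrm O(\beta)=\frac{64\zeta-140}{27}+\mathrm O(\beta).$$

The map $\zeta\mapsto(64\zeta-140)/27$ sends $[3.79,3.86]$ into $[3.798,3.965]$.

We now fix $\beta$ small enough. In both cases the new parameter then lies in a compact subset of the interior of $I$, and the scale factor lies in $[0.7,0.92]$.

*Part 3: perturbation.* Let $\mathcal K_\eta$ be the compact set of vectors $(z,z_3,c)$ with $z$ as in (16), $|z_3|\le\eta$ and $|c-\ell^\top z|\le\eta$. For small $\eta>0$, the strict inequalities of Part 2 remain valid on $\mathcal K_\eta$. Each of the two branches ends with a first step (15). Its image, normalized by $z_2=1$, therefore lies in $\mathcal K_0$, with a parameter in the interior of $I$.

By compactness, the tests keep their strict outcomes, and the normalized images stay in $\mathcal K_\eta$, under all sufficiently small perturbations of the maps. We fix $K$ large enough for the quadratic program to be such a perturbation, with room to spare.

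Now take a $C^3$ problem with a stationary pair $w^*$ at which $(H^*,A^*)$ is close to the data of this program. Since $F'(w^*)$ is nonsingular, $F$ is a local coordinate system. The values of $\Phi$ and $F$ after one or two steps are differentiable functions of $F(w_k)$ that vanish at zero. Their derivatives at zero depend continuously on $(H^*,A^*)$.

Hence, for small $t>0$, an iterate with $F\in t\mathcal K_\eta$ is followed within two outer iterations by an iterate with $F\in t'\mathcal K_\eta$, where $0<t'\le0.95\,t$. For small $t_0$, the set $\bigcup_{0<t<t_0}t\mathcal K_\eta$ has a nonempty interior, and the method converges geometrically to $w^*$ from it. The inertia remains correct by continuity.

It remains to justify the unit step lengths. By [2, Lemma 2.1], a solution of (2) satisfies

$$\nabla\varphi^\top d=-d_x^\top\Big(H+\delta I+\frac1\sigma AA^\top\Big)d_x-\frac\nu\sigma\|A^\top d_x-\sigma d_y\|^2=-\Omega(\|d\|^2).$$

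As $(w,\lambda)\to(w^*,y^*)$, direct differentiation gives

$$d^\top\nabla^2\varphi\,d=-\nabla\varphi^\top d-\delta\|d_x\|^2+\mathrm o(\|d\|^2).$$

Thus $\varphi(w+d)-\varphi(w)\le\frac12\nabla\varphi^\top d+\mathrm o(\|d\|^2)$, and the unit step is accepted when $t_0$ is small. ∎

These runs are admissible in [2, Algorithm 1]. Their tolerances tend to zero. With the relaxation sequence $1/(k+1)$, the multiplier update test of that algorithm holds whenever $\|c_k\|$ is below a fixed multiple of $1/(k+1)$, which is true for all $k$ when $t_0$ is small. A zero shift gives the wrong inertia in this example, and Step 2 of our Algorithm 1 returns the constant shift $\delta$ when $\bar\delta=\delta_{\min}=\delta$.

Each of the two branches in Part 2 is expanding. The stopping test chooses between them in a way that keeps the unstable component bounded relative to the stable one. Their reciprocal expansion factors add up to $3/4+27/64>1$. For the branches created by the inertia test, the corresponding sum is at most $q<1$, which is why (9) holds.

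## 6. Conclusion

Under A1 or A2, the discontinuities of the usual inertia correction cannot hold a set of positive measure near a saddle point. With a vanishing regularization and a slowly decreasing tolerance, this leads to an algorithm whose noncritical limits are, for almost every parameter and starting point, strict local minimizers approached quadratically. Theorem 5.1 shows that the globalization matters: a correct inertia at every step does not suffice.

Several cases remain open. Theorem 4.3 does not cover critical limits, although Theorem 3.3 covers them for full steps under A1. It does not apply to filter line searches or to the particular tolerances implemented in [2]. Each of these introduces further discontinuous decisions, for which an inequality like (9) would have to be proved.

## Appendix. Proof of Lemma 3.2

Let $h$ be the vector on the left-hand side of (7). By (5), there is a constant $b$ such that

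$$\|v_Y^+\|\le b(\|v_x\|+\|v_x^+\|+\|h\|)$$

for all $\delta\in D$. Set

$$K_Y=4b+1,\qquad K_Z=\frac{C(4+K_Y)+1}{1-q}.$$

Below, the constants in $\mathrm O(\cdot)$ may depend on these numbers, but not on $\rho$ or on $\delta\in D$. Put $u=\|v_U\|$ and $u^+=\|v_U^+\|$. Since $v\in\mathcal C$, we have $\|v\|=\mathrm O(u)$.

On $S$ we have $R+\delta I\succeq(\delta-\mu')I\succeq3\eta I$. Hence (5) and (8) give $\|v^+\|=\mathrm O(u+u^++\rho\|v^+\|)$. For small $\rho$, it follows that $\|v^+\|=\mathrm O(u+u^+)$ and $h=\mathrm O(\rho(u+u^+))$.

The component in $U$ of the second estimate of (5) gives

$$\delta u\le|\delta-\mu|\,u^++\mathrm O(\rho(u+u^+)).$$

Since $\delta\ge3\mu/4$, this implies $u\le p(\delta)u^+\le qu^+$ for small $\rho$. In particular, $h=\mathrm O(\rho u^+)$.

It remains to show that $v^+\in\mathcal C$. On $D$ we have

$$|\delta-\mu|+\eta\le\delta-\mu+3\eta\le\delta-\mu'-\eta .$$

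The component in $S$ of the same estimate therefore gives

$$\|v_S^+\|\le\frac{\delta\,p(\delta)}{\delta-\mu'}\,u^++\mathrm O(\rho u^+)\le\Big(1-\frac\eta{\delta^\sharp}+\mathrm O(\rho)\Big)u^+\le u^+ .$$

Also $\|v_N^+\|=\mathrm O(\rho u^+)\le u^+$. Both $\|v_x\|$ and $\|v_x^+\|$ are thus at most $2u^+$. Consequently,

$$\|v_Y^+\|\le(4b+\mathrm O(\rho))u^+\le K_Yu^+,$$

$$\|v_Z^+\|\le\big(qK_Z+C(4+K_Y)+\mathrm O(\rho)\big)u^+\le K_Zu^+ ,$$

provided that $\rho$ is small enough. ∎
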